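# Partitioned Bandwidth Selection with $b$ Bits per Subsample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample of size $n$ is split into $m$ subsamples. Each is reduced separately to $b$ bits, using a common random seed, and the bandwidth of a kernel density estimator is chosen from these reports. The minimax relative rate of convergence to the MISE bandwidth is found as a function of $n$, $m$ and $b$. It is assumed that $mb\ge25\log_2n$, that the density has known Hölder smoothness $s>9/4$, and that it and its derivatives decay like $|x|^{-\gamma}$ for a known $\gamma>2$. The rate is exact for $s\le17/4$ and for $s>9/2$, and is determined up to powers of $\log n$ in between. With four derivatives, one bit per subsample gives the rate $n^{-4/9}$ or better for every admissible $m$, against $n^{-1/4}$ for partitioned cross-validation with the best $m$. For $s>9/2$, one bit gives the rate $n^{-1/2}$.

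AMS Subject Classification: primary 62G07; secondary 62C20, 62G20.

Key words and phrases: bandwidth, communication constraint, minimax rate, partitioned cross-validation, quadratic functional.

## 1. INTRODUCTION

The accuracy of a kernel density estimator depends mainly on its bandwidth, and the bandwidth chosen by least squares cross-validation is very unstable. Marron (1987) stabilized it by averaging cross-validation scores over disjoint subsamples. For densities with four derivatives, his best number of subsamples improves the relative rate from $n^{-1/10}$ to $n^{-1/4}$. This was still slower than the plug-in rate $n^{-4/13}$ known at the time. He suggested that the loss arises because observations in different subsamples never interact.

Partitioning has since become a way of handling data that cannot be processed in one place (Bhattacharya and Hart 2016). The number of subsamples is then often imposed, and each can pass on only a short summary. This paper determines how accurately the bandwidth can be chosen in that situation.

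Section 2 proposes a selector with two parts. The first averages statistics computed within subsamples. The second multiplies reports from different subsamples, which restores the missing interaction at a cost of as little as one bit each.

Section 3 gives the rate of this selector for Hölder densities of smoothness $s>9/4$ with decaying tails, when the reports total at least $25\log_2n$ bits. It also gives a lower bound for all selectors with reports of the same length. The two agree, apart from logarithmic factors when $17/4<s\le9/2$. Section 4 relates the results to earlier work. Proofs are in the Appendix.

## 2. THE METHOD

Let $X_1,\dots,X_n$ be a random sample from a density $f$, and let
$$\hat f_h(x)=(nh)^{-1}\sum_{i=1}^nK\{(x-X_i)/h\}.$$
Write $h_{MISE}$ for any minimizer of $MISE(h)=E\int(\hat f_h-f)^2$. Let $n=mN$, and split the sample, independently of the data, into $m$ subsamples of size $N$.

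A *$b$-bit selector* has the following form. Subsample $i$ produces a report $Y_i$ with at most $2^b$ possible values. The report is a function of that subsample and of a random seed, which is independent of the data and common to all subsamples. The bandwidth is a function of $Y_1,\dots,Y_m$ and the seed. Partitioned cross-validation has this form once its scores are recorded to finite precision.

The selector proposed here uses the smoothness $s$ of $f$ and a tail envelope $G(x)=(1+|x|)^{-\gamma}$, both specified in Section 3. Put $\mu_i=\int x^iK$ and $\theta_p=\int(f^{(p)})^2$. Throughout, $p\in\{2,3\}$ if $s>3$. If $s\le3$, only $p=2$ is used, and $\theta_3$ and its estimate are replaced by zero. Define
$$h_0(x)=\Big(\frac{\int K^2}{n\mu_2^2x}\Big)^{1/5},\qquad H(x,y)=h_0(x)\exp\Big\{\frac{\mu_4\,y\,h_0(x)^2}{20\mu_2x}\Big\}.$$
Then $H(\theta_2,\theta_3)$ is the two-term approximation to $h_{MISE}$ found in Theorem 2 of Marron (1987), with the sign of the second term corrected. As in Hall, Sheather, Jones and Marron (1991), the selector is
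$$\hat h=H(\hat\theta_2,\hat\theta_3),$$
with $\hat h=n^{-1/5}$ if $\hat\theta_2\le0$. The work lies in obtaining $\hat\theta_p$ from the reports.

For real $k\ge1$ let
$$\beta(k)=\min\Big\{k,\ 2^b,\ \frac{b(1+k/N)}{\log_2(2+k/N)}\Big\},\qquad D(k)=\max\{\beta(k),\,k/m\}.$$
Roughly, $\beta(k)$ is the number of coefficients at resolution $1/k$ that one report can describe. Both functions lie in $[1,k]$ and are nondecreasing, while $\beta(k)/k$ and $D(k)/k$ are nonincreasing. Hence there is a unique $\kappa\ge1$ with
$$\kappa^{4s+2}=n^2D(\kappa),\tag{2.1}$$
and $n^{1/(2s+1)}\le\kappa\le n^{2/(4s+1)}$. Set
$$r_n=n^{-1/2}+\kappa^{4-2s}+\rho_n,\qquad \rho_n=1\{N\le\kappa\}\,N^{9/2-s}(nb)^{-1/2}.\tag{2.2}$$

Take a compactly supported orthonormal $C^3$ wavelet basis whose mother wavelet annihilates polynomials of degree at most $s$ (Daubechies 1992). Write it as $\psi_{jl}(x)=k_j^{1/2}\psi_j(k_jx-l)$, $j\ge0$, $l\in\mathbb Z$. Here $\psi_0$ is the scaling function and $k_0=1$. For $j\ge1$, $\psi_j$ is the mother wavelet and $k_j=2^{j-1}$. Suppressing $p$, put $g_{jl}=(-1)^p\psi_{jl}^{(p)}$ and $a_{jl}=Eg_{jl}(X_1)$. Then $\theta_p=\sum a_{jl}^2$.

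Levels with $k_j>\kappa$ are ignored. The others are divided at a point $\kappa_0$.

* *Case I:* $\beta(\kappa)\le3\kappa/m$. Put $\kappa_0=\kappa$. All $M=m$ subsamples form group 1.
* *Case II:* $\beta(\kappa)>3\kappa/m$, which forces $m>3$. Put $\kappa_0=(N/2)^{1/(2s+1)}$. Form groups 1, 2 and 3, each of $M=\lfloor m/3\rfloor$ subsamples.

In both cases $M\ge m/5$. All random choices below are independent and are part of the seed.

*Within subsamples.* Group 1 treats the levels with $k_j\le\kappa_0$, if there are any. Each of its subsamples averages the vector $(g_{jl}(X))_{k_j\le\kappa_0,\,l\in\mathbb Z}$ over two disjoint sets of $\lfloor N/2\rfloor$ observations, obtaining $A'$ and $A''$. It then computes
$$T=\langle A',A''\rangle,\qquad Z=T/\Delta+U,\qquad \Delta=m^{1/2}\kappa^{2(p-2)}r_n.$$
The shift $U$ is common to the group and uniform on $(0,2^{I_0})$, where $I_0=\lceil\log_2n\rceil$.

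For $0\le i<I_0$, the binary digit $\lfloor Z/2^i\rfloor\bmod2$ is reported by $M^{(i)}=\lceil M/\{12(i+1)^2\}\rceil$ distinct subsamples. In addition, $M^{(0)}$ distinct subsamples report a Bernoulli variable whose mean is the fractional part of $Z$. If $\bar d_i$ and $\bar d$ are the averages of these reports, the contribution to $\hat\theta_p$ is
$$\Delta\Big(\bar d+\sum_i2^i\bar d_i-U\Big).\tag{2.3}$$
The two values of $p$ together need at most $M/2+2(I_0+1)$ bits. This is at most $Mb$ when $mb\ge25\log_2n$ and $n\ge256$. Dealing the bits out cyclically therefore respects the budget of each subsample.

*Across subsamples.* In Case II, groups 2 and 3 treat the levels with $\kappa_0<k_j\le\kappa$. For such a level write $k=k_j$, and put
$$b_j=\min\{b,\lfloor\log_2(2+k/N)\rfloor\},\qquad q=\lfloor b/b_j\rfloor,\qquad t=\min\{k,2^{b_j}-1\},$$
$$\beta_j=\min\{k,qt\},\qquad d=\min\{k,\lceil\beta_j(1+nk^{-2s-1})\rceil\}.$$
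For each $p$, $j$ and $u\in\mathbb Z$, draw a uniform $d$-element subset $S$ of the block $\Lambda_{ju}=\{uk,\dots,(u+1)k-1\}$. This set is common to both groups.

Let $J$ be the last level with $k_j\le\kappa$, and define probabilities on $\{0,\dots,J\}$ by
$$w_j\propto(1+j)^{-2}+(1+J-j)^{-2}+(1+|j-\log_2N|)^{-2}.$$
Reports are cut into slots.

* If $\kappa\le N$, every $b_j$ equals 1. All $M_j=M$ subsamples of each group serve every level, and each of their $b$ slots is given to level $j$ with probability $w_j$.
* If $\kappa>N$, then $M_j=\lfloor w_jM\rfloor$ subsamples of each group are reserved for level $j$. Each has $q$ slots of $b_j$ bits.

A slot at level $j$ draws $p$ uniformly, and $u$ with probability proportional to $G(u)^{1/2}$. Let $\varpi$ be the resulting probability that a slot of a subsample serving level $j$ receives the task $(p,j,u)$.

The slot next draws a uniform $t$-element subset $B$ of $S$, a fair sign $\xi$, and a threshold $V>0$ with density $(1+v)^{-2}$. Let $A_l$ be the mean of $g_{jl}$ over the subsample, and put
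$$\lambda=NG(u)/k,\qquad c=k^{p+1/2}\max(1,\lambda^{1/2})/N,\qquad y_l=A_l/c.$$
Intervals of lengths $(\xi y_l)_+$, $l\in B$, are laid end to end starting from 0. The slot reports the index $l$ whose interval contains $V$, or that there is none. This takes $b_j$ bits. A report of $l$ is decoded, for the task $(p,j,u)$, as
$$2\xi c(1+V)^2\,\frac{d}{t\varpi}\,e_l\in\mathbb R^S,\tag{2.4}$$
where $e_l$ is a unit vector. Every other outcome, including assignment to another task, is decoded as 0.

Average the decoded vectors over the $qM_j$ slots of group 2 to get $\hat A$, and over those of group 3 to get $\hat A'$. The block contributes
$$(k/d)\langle\hat A,\hat A'\rangle.\tag{2.5}$$
Only finitely many blocks give a nonzero value. The estimate $\hat\theta_p$ is the sum of (2.3) and all the terms (2.5).

## 3. ANALYSIS

Fix $s>9/4$, $\gamma>2$ and $L$, and let $\nu$ be the largest integer strictly below $s$. Assume that:

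(1) $K$ is a symmetric, square integrable probability density with a finite sixth moment;

(2) $f$ belongs to the class $\mathcal F$ of densities such that, for all $x$, all $|y|\le1$ and $0\le i\le\nu$,
$$|f^{(i)}(x)|\le LG(x),\qquad|f^{(\nu)}(x+y)-f^{(\nu)}(x)|\le LG(x)|y|^{s-\nu}.$$

For large enough $L$, condition (2) holds for any given finite normal mixture. With $s=4$ it holds for any compactly supported density with four continuous derivatives. The constants below depend on $K,s,\gamma,L$, but not on $m$, $N$ or $b$.

**Theorem 1.** *Assume (1) and (2), and let $s\ne9/2$. For every $\varepsilon>0$ there are $C$ and $n_0$ such that, whenever $n=mN\ge n_0$ and $mb\ge25\log_2n$,*
$$\sup_{f\in\mathcal F}P_f\{|\hat h/h_{MISE}-1|>Cr_n\}\le\varepsilon.$$
*For $s=9/2$ the same holds with $r_n(\log n)^3$ in place of $r_n$.*

Some condition on $mb$ is needed. Given the seed, a selector has at most $2^{mb}$ values, so no polynomial rate is possible uniformly when $mb=o(\log n)$. The next result shows that other ways of forming and combining the reports cannot do essentially better.

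**Theorem 2.** *Assume (1) and (2), with $L$ sufficiently large in terms of $s$ and $\gamma$. There are $c_0>0$ and $n_0$ such that, for all $n=mN\ge n_0$ and $b\ge1$, every $b$-bit selector $\tilde h$ satisfies*
$$\sup_{f\in\mathcal F}P_f\Big\{|\tilde h/h_{MISE}-1|>c_0\big(n^{-1/2}+\kappa^{4-2s}+\rho_n(\log n)^{-1/2}\big)\Big\}\ge\frac14.$$
*Moreover, $\rho_n=O(n^{-1/2}+\kappa^{4-2s})$ if $s\le17/4$, if $s\ge9/2$, or if $b$ is bounded.*

Under the assumptions of both theorems, the minimax rate is therefore exactly $n^{-1/2}+\kappa^{4-2s}$ for $9/4<s\le17/4$ and for $s>9/2$. The same is true for $17/4<s<9/2$ when $b$ is bounded or $N>\kappa$. Four consequences are worth recording.

*Four derivatives.* For $s=4$ and $b=1$ the minimax rate is
$$\min\{n^{-4/9},\ (n^2/m)^{-4/17}\}.\tag{3.1}$$
Thus the rate is $n^{-4/9}$ however fine the partition, even with one observation per subsample. At Marron's choice $m\asymp n^{3/8}$, the minimax rate is $(n^2b)^{-2/9}$ for $1\le b\le n^{2/17}$, and $n^{-8/17}$ for larger $b$.

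*Partitions that lose nothing.* Let $9/4<s<17/4$ and $\kappa_*=n^{2/(4s+1)}$. By (2.1), the full-sample rate $n^{-4(s-2)/(4s+1)}$ is attainable if and only if $D(\kappa_*)\asymp\kappa_*$. When $N\ge\kappa_*$, this says that $\max(b/\kappa_*,1/m)$ is bounded away from zero.

*Root-$n$ selection.* For $s>9/2$, one bit per subsample gives the rate $n^{-1/2}$ for every admissible $m$. For $s<9/2$, $b=1$ and $m\ge n^{1/(2s+1)}$, the minimax rate is the slower $n^{-(2s-4)/(2s+1)}$.

*The third term.* Let $17/4<s<9/2$ and $b=\lceil\log_2n\rceil$, and let $N$ be a sufficiently small power of $n$. Then $\rho_n$ exceeds the other terms of (2.2) by a power of $n$. The main difficulty is then to measure structure at resolution $1/N$, and not to detect structure at resolution $1/\kappa$.

## 4. COMPARISON WITH OTHER METHODS

The rate (3.1) improves on the rate $n^{-1/4}$ of Marron (1987), at the price of the tail condition in (2). It also improves on the rates $n^{-1/6}$ and $n^{-2/11}$ given by Bhattacharya and Hart (2016) for averages of subsample bandwidths over one partition and over many. Related bagging methods are studied by Hall and Robinson (2009) and Barreiro-Ures et al. (2021). All of these rescale a bandwidth suited to a smaller sample. The present method instead estimates the functionals that determine the full-sample bandwidth, and does not minimize the cross-validation score.

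Rate (3.1) is also faster than the plug-in rate $n^{-4/13}$ of Hall and Marron (1987), which Marron speculated to be optimal. For unrestricted selectors that rate was overtaken long ago. Bickel and Ritov (1988) estimate $\theta_2$ at the rate $n^{-4(s-2)/(4s+1)}+n^{-1/2}$, and lower bounds for the bandwidth are given by Hall and Marron (1991) and Fan and Marron (1992). The full-sample rate is the case $D(k)=k$ of (2.1). Theorems 1 and 2 show how much of it survives partitioning.

The closest work with limited communication concerns testing. Szabó, Vuursteen and van Zanten (2023) found the detection threshold in a $k$-dimensional Gaussian model, which involves $\max\{\min(b,k),k/m\}$, that is, the order of $D(k)$ for $k\le N$. Vuursteen (2024) transferred it to multinomial data with very large subsamples. Acharya, Canonne and Tyagi (2020) treated $N=1$. Regimes like those of $\beta$ occur in estimating a whole distribution (Acharya et al. 2021; Yuan, Guo and Huang 2025). Butucea, Rohde and Steinberger (2023) studied $\int f^2$ under local privacy. The new element here is a selector that measures all resolutions at once, together with the resulting rate, including the threshold $9/2$ and the term $\rho_n$.

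Several tools are borrowed. The digit scheme (2.3) is a form of non-adaptive one-bit mean estimation, for which see Miao (2026) and Lau and Scarlett (2026). The trace bound in Lemma 2 follows the approach of Barnes, Han and Özgür (2020). The chi-square calculation for small subsamples follows Acharya, Canonne and Tyagi (2020).

The selector needs $s$, $\gamma$ and a common seed, and no limit distribution is obtained for it. The logarithmic gaps for $17/4<s\le9/2$ remain open. Theorem 2 is not claimed for schemes in which a subsample sees other reports before making its own.

## APPENDIX

Throughout, $n$ is large, and $\lesssim$ hides constants depending only on $K,s,\gamma,L$ and the fixed auxiliary functions. Since $s>9/4$, we have $\kappa=o(n^{1/5})$.

**Lemma 1.** *Uniformly over $\mathcal F$, we have $\theta_2\asymp1$, $\theta_3\lesssim1$, and*
$$\log h_{MISE}=\log H(\theta_2,\theta_3)+o(n^{-1/2}+\kappa^{4-2s}).$$

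**Proof.** Let $\phi$ and $\hat K$ be the characteristic functions of $f$ and $K$, and let $d\Phi=|\phi(t)|^2dt/2\pi$. By (2) and Parseval's identity,
$$\int t^{2\nu}(1-\cos ty)\,d\Phi\lesssim y^{2(s-\nu)},\qquad0<y\le1.$$
Averaging over $0<y<2/z$ gives $\Phi(|t|>z)\lesssim z^{-2s}$ for $z\ge2$. Hence $\int|t|^{2s'}d\Phi\lesssim1$ for each fixed $0\le s'<s$. Since $E|X_1|\lesssim1$, we also have $|\phi|\ge1/2$ on a fixed neighborhood of 0. This proves the claims about $\theta_p$.

Now
$$MISE(h)=\frac{\int K^2}{nh}+\int\{1-\hat K(ht)\}^2d\Phi-\frac1n\int\hat K(ht)^2d\Phi.$$
Since $1-\hat K(x)\asymp\min(x^2,1)$, the middle term has exact order $\min(h^4,1)$. The last term is $O(1/n)$. So minimizers exist, and all of them have exact order $n^{-1/5}$.

Put $\Gamma(x)=-2x\hat K'(x)\{1-\hat K(x)\}$. Since $|\hat K'(x)|\le\mu_2|x|$, the equation $h\,MISE'(h)=0$ reads
$$\frac{\int K^2}{nh}=\int\Gamma(ht)\,d\Phi+O(h^2/n).$$
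By (1),
$$|\Gamma(x)-\mu_2^2x^4|\lesssim\min(x^4,x^6),\qquad|\Gamma(x)-\mu_2^2x^4+\tfrac14\mu_2\mu_4x^6|\lesssim\min(x^6,x^8).$$
Use the first bound with $s'\in[2,s)$ when $s\le3$. Use the second with $s'\in[3,s)$, $s'\le4$, when $s>3$. At $h=h_{MISE}$ this gives
$$\frac{\int K^2}{nh^5}=\mu_2^2\theta_2-\tfrac14\mu_2\mu_4\theta_3h^2+O(n^{-2(s'-2)/5}+n^{-3/5}).$$
Taking logarithms proves the expansion with this remainder. If $s>4$, take $s'=4$. Otherwise take $s'$ close to $s$, and note that $\kappa^{4-2s}\ge n^{-4(s-2)/(4s+1)}$ and $4/(4s+1)<2/5$. ∎

**Proof of Theorem 1.** By Lemma 1 and $\kappa^2\le n^{2/5}$, it suffices to show that, uniformly,
$$\hat\theta_p-\theta_p=O_P(\kappa^{2(p-2)}r_n),\tag{A.1}$$
with the extra logarithmic factor when $s=9/2$.

Let $k=k_j$ and $l\in\Lambda_{ju}$. Taylor's formula, the vanishing moments and (2) give
$$|a_{jl}|\lesssim k^{p-s-1/2}G(u),\qquad|g_{jl}|\lesssim k^{p+1/2},\qquad P\{X_1\in\operatorname{supp}g_{jl}\}\lesssim G(u)/k.\tag{A.2}$$
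The supports at each level have bounded overlap. In particular $\sum_la_{jl}^2\lesssim k^{2p-2s}$. The ignored levels therefore contribute $O(\kappa^{2p-2s})$, which (A.1) allows.

*Step 1: the within-subsample statistic.* Assume $\kappa_0\ge1$, since otherwise there are no levels to treat. We have $\kappa_0\le N$. In Case I this follows from $m\le3\kappa$.

Let $g$ and $a$ be the vectors of the $g_{jl}$ and $a_{jl}$ with $k_j\le\kappa_0$. For a vector $v$ with level components $v_j$, put $\|v\|_*=\sum_jk_j^p|v_j|$, so that $\|v\|_*\lesssim\kappa_0^p|v|$. By (A.2),
$$E\langle v,g(X_1)\rangle^2\lesssim\|v\|_*^2,\qquad|\langle v,g(x)\rangle|\lesssim\kappa_0^{1/2}\|v\|_*,\qquad|g(x)|^2\lesssim\kappa_0^{2p+1}.$$
Expanding fourth moments of sums of independent terms gives
$$E\langle v,A'-a\rangle^4\lesssim\|v\|_*^4N^{-2},\qquad E|A''-a|^4\lesssim\kappa_0^{4p+2}N^{-2}.$$
We have $ET=|a|^2$ and
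$$T-ET=\langle a,A'-a\rangle+\langle a,A''-a\rangle+\langle A'-a,A''-a\rangle.$$
Conditioning on $A''$ in the last term,
$$m^{-1/2}\{E(T-ET)^4\}^{1/4}\lesssim\kappa^{2(p-2)}\Big\{n^{-1/2}\sum_{k_j\le\kappa}k_j^{4-s}+\frac{\kappa_0^{9/2}m^{1/2}}n\Big\}.$$

The first term in braces is $O(n^{-1/2})$ if $s>4$. If $s\le4$, it is $O(n^{-1/2}\kappa^{17/4-s})=O(\kappa^{4-2s})$, because $\kappa^{4s+1}\le n^2$.

In Case I we have $\kappa^{4s+1}\le3n^2/m$, so the second term is $O(\kappa^{4-2s})$. In Case II we have $N\ge\kappa_0^{2s+1}$, so it is at most $n^{-1/2}\kappa_0^{4-s}$, which is bounded by a multiple of the first term. Hence
$$E\{(T-ET)/\Delta\}^4\lesssim1,\qquad0\le ET/\Delta\lesssim n^{1/2}.\tag{A.3}$$

*Step 2: the digits.* Put $\bar Z=ET/\Delta+U$ and fix $\varepsilon\in(0,1)$. Consider the event, determined by $U$, that
$$\bar Z<2^{I_0}\quad\text{and}\quad\operatorname{dist}(\bar Z,2^i\mathbb Z)\ge\varepsilon2^{3i/4}\quad(0\le i\le I_0).$$
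Since $\bar Z$ is uniform modulo each $2^i$, the event fails with probability $O(\varepsilon+n^{-1/2})$. Condition on a value of $U$ for which it holds.

Digit $i$ of $Z$ can differ from that of $\bar Z$ only if $|Z-\bar Z|\ge\varepsilon2^{3i/4}$. By (A.3), its variance is $O(\varepsilon^{-4}2^{-3i})$. By Minkowski's inequality, the standard deviation of $\bar d+\sum2^i\bar d_i$ is at most a multiple of
$$M^{-1/2}\Big\{1+\varepsilon^{-2}\sum_i(i+1)2^{-i/2}\Big\}\lesssim\varepsilon^{-2}m^{-1/2}.$$
Its mean is $E(Z\bmod2^{I_0})$. This differs from $\bar Z$ by at most
$$E\big[(2^{I_0}+|Z-\bar Z|)\,1\{|Z-\bar Z|\ge\varepsilon2^{3I_0/4}\}\big]\lesssim\varepsilon^{-4}n^{-2}.$$
So (2.3) estimates $ET$ with error $O_P(\Delta m^{-1/2})$, as (A.1) requires. This finishes Case I.

*Step 3: one block.* In Case II, fix $(p,j,u)$ and write $G=G(u)$ and $a_l=a_{jl}$. From the definitions,
$$t\le\beta_j\le d,\qquad t\le1+k/N,\qquad\beta_j\ge\beta(k)/8,\qquad M_j\varpi\gtrsim mw_jG^{1/2}.$$
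For the third relation, note that $q\ge b/(2b_j)$, and that either $b_j=b$ or $2^{b_j}-1\ge(2+k/N)/4$. For the fourth, note that $\kappa>N$ implies $m\ge n/\kappa$, while $w_j\gtrsim(\log n)^{-2}$.

We claim that for each fixed $B$ and $l\in B$,
$$E\Big\{|y_l|\Big(1+\sum_{l'\in B}|y_{l'}|\Big)^2\Big\}\lesssim\min(1,\lambda).\tag{A.4}$$

If $\lambda>1$, then $k<N$ and $B=\{l\}$. By (A.2), the fourth central moment of $y_l$ is bounded. Also $|Ey_l|\lesssim(Nk^{-2s-1})^{1/2}\lesssim1$, because $k>\kappa_0$. This gives (A.4).

If $\lambda\le1$, let $N_l$ count the observations in the support of $g_{jl}$, and let $N_B$ count those in the union of the supports indexed by $B$. Then $|y_l|\lesssim N_l$ and $\sum_B|y_{l'}|\lesssim N_B$. The count $N_B$ is binomial with mean $O(t\lambda)=O(1)$. Therefore
$$EN_l(1+N_B)^2\le(EN_l)\,E(2+N_B)^2\lesssim\lambda,$$
which again gives (A.4).

Condition on $S$. Given the data, the slots of a subsample are independent. Integrating (2.4) over $V$, $\xi$, $B$ and the task shows that each decoded vector has mean $(A_l)_{l\in S}$. It has at most one nonzero coordinate, so its second moment matrix is diagonal. By (A.4), the expected diagonal entries are at most a multiple of
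$$\frac d{t\varpi}\,c^2\min(1,\lambda)=\frac d{t\varpi}\,\frac{k^{2p}G}N.$$
By (A.2), the covariance matrix of $(A_l)_{l\in S}$ has operator norm $O(k^{2p}G/N)$. Thus $\hat A$ and $\hat A'$ are independent with mean $a_S=(a_l)_{l\in S}$. Their covariance matrices have operator norm at most
$$v\lesssim\frac{k^{2p}G}{NM_j}\Big(1+\frac d{qt\varpi}\Big)\lesssim\frac{k^{2p}G^{1/2}d}{nw_j\beta_j}.$$
It follows that $\langle\hat A,\hat A'\rangle$ has conditional mean $|a_S|^2$ and conditional variance at most $2v|a_S|^2+dv^2$.

Over the choice of $S$, the variable $(k/d)|a_S|^2$ has mean $\sum_{l\in\Lambda_{ju}}a_l^2$. Its variance is at most $k^2\max a_l^4/d$, and is zero if $d=k$. Put $Q=k^{2p-2s}$ and $F=k^{2p+1}/(nw_j\beta_j)$. Then (2.5) is unbiased for the block sum, with variance at most a multiple of
$$G\big[1\{d<k\}Q^2/d+QF+dF^2\big]\lesssim\frac{G\,k^{4(p-2)}}{w_j^2}\Big\{\frac{k^{9-2s}}{n\beta(k)}+\frac{k^{10}}{n^2\beta(k)}\Big\}.$$
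The last inequality uses $d\le2\beta_j(1+nk^{-2s-1})$, and $d\ge\beta_jnk^{-2s-1}$ when $d<k$.

*Step 4: summation.* Since $\gamma>2$, we have $\sum_uG(u)^{1/2}<\infty$. By Minkowski's inequality it remains to bound
$$\Sigma_1=\sum_{j\le J}\frac{k_j^{9/2-s}}{w_j\{n\beta(k_j)\}^{1/2}},\qquad\Sigma_2=\sum_{j\le J}\frac{k_j^5}{w_jn\beta(k_j)^{1/2}}.$$
In Case II, (2.1) says $\kappa^{2s+1}=n\beta(\kappa)^{1/2}$. For $k\le\kappa$ we have
$$\beta(k)\ge\max\{1,k\beta(\kappa)/\kappa\}\ge\{k\beta(\kappa)/\kappa\}^{1/2}.\tag{A.5}$$
The first inequality, with $w_j^{-1}\lesssim(1+J-j)^2$, gives $\Sigma_2\lesssim\kappa^5/\{n\beta(\kappa)^{1/2}\}=\kappa^{4-2s}$.

For $s<17/4$, the second inequality gives
$$\Sigma_1\lesssim\kappa^{1/4}\{n\beta(\kappa)^{1/2}\}^{-1/2}\sum_j(1+J-j)^2k_j^{17/4-s}\lesssim\kappa^{4-2s}.$$

For $s\ge9/2$, use $\beta\ge1$ and $w_j^{-1}\lesssim(1+j)^2$. Then $\Sigma_1\lesssim n^{-1/2}$ if $s>9/2$, and $\Sigma_1\lesssim n^{-1/2}(\log n)^3$ if $s=9/2$.

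For $17/4\le s<9/2$, split $\Sigma_1$ according to
$$\beta(k)^{-1/2}\le k^{-1/2}+2^{-b/2}+\Big\{\frac{\log_2(2+k/N)}{b(1+k/N)}\Big\}^{1/2}.$$
The first part is $O(n^{-1/2})$. The second is at most a multiple of $\kappa^{9/2-s}\{n\beta(\kappa)\}^{-1/2}\le\kappa^{4-2s}$.

Apart from the weights, the terms of the third part decay geometrically on both sides of $k_j=\min(N,\kappa)$. The factors $w_j^{-1}$ grow at most quadratically with the number of levels from that point. So the third part is $O\{\min(N,\kappa)^{9/2-s}(nb)^{-1/2}\}$. This is $O(\rho_n)$ if $N\le\kappa$. If $N>\kappa$, it is $O(\kappa^{4-2s})$, since then $\beta(\kappa)\le2b$. This proves (A.1). ∎

The lower bound rests on the following limit to what one report can convey.

**Lemma 2.** *Let $W$ be the sum of $N$ independent, identically distributed vectors $\zeta e_l\in\mathbb R^k$, where $l$ is uniform on $\{1,\dots,k\}$, $|\zeta|\le1$ and $E(\zeta\mid l)=0$. Let $Y$ be a random variable with at most $2^b$ values. Put $\lambda=N/k$ and $\Xi=E\{E(W\mid Y)E(W\mid Y)^T\}$. Then, with $\|\cdot\|_F$ the Frobenius norm,*
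$$\|\Xi\|_F\lesssim\lambda\beta(k)^{1/2},\qquad\operatorname{tr}\Xi\lesssim\lambda\beta(k)\log(2k).$$
*If $N\ge k^2$, the logarithm may be omitted.*

**Proof.** Let $N_l$ be the number of summands at position $l$. For a set $\mathcal N$ of integers, define $W^{\mathcal N}$ by $W_l^{\mathcal N}=W_l1\{N_l\in\mathcal N\}$, and let $\Xi^{\mathcal N}$ be the corresponding matrix.

Given the positions, the coordinates are independent and centered, with variances at most $N_l$. Hence $\|\Xi^{\mathcal N}\|_{op}\le E(N_1;N_1\in\mathcal N)\le\lambda$. For $R\ge2$, Chernoff's bound gives
$$E\{N_1;N_1>R(1+\lambda)\}=\lambda P\{1+\mathrm{Bin}(N-1,1/k)>R(1+\lambda)\}\le\lambda\exp(1-R-\lambda/4).\tag{A.6}$$

Suppose that $\mathcal N\subset[0,z]$, where $z=R(1+\lambda)$ and $R\ge1$. We show that
$$\operatorname{tr}\Xi^{\mathcal N}\le4R\lambda\beta(k).\tag{A.7}$$
The bound $\lambda k$ is immediate. The bound $\lambda2^b$ is Bessel's inequality, since the coordinates are orthogonal and the functions of $Y$ form a space of dimension at most $2^b$.

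For the third bound, each coordinate has conditional moment generating function at least 1. Therefore
$$E\exp\langle v,W^{\mathcal N}\rangle\le E\exp\langle v,W\rangle\le\exp\Big\{\lambda\sum_l(\cosh v_l-1)\Big\}.$$
Let $x=E(W^{\mathcal N}\mid Y=y)$, so that $|x_l|\le z$. Jensen's inequality gives
$$\langle v,x\rangle\le-\log P(Y=y)+\lambda\sum_l(\cosh v_l-1).$$
Take $v=\alpha x/z$ with $\alpha=\log(2+1/\lambda)$. Then $\cosh v_l-1\le(x_l/z)^2(\cosh\alpha-1)$ and $\lambda(\cosh\alpha-1)\le z/2$. Since $\alpha-1/2\ge\alpha/4$, we obtain
$$|x|^2\le-(4z/\alpha)\log P(Y=y).$$
The entropy of $Y$ is at most $b\log2$, so averaging over $y$ completes (A.7).

Together, (A.6) and (A.7) give
$$\operatorname{tr}\Xi\lesssim R\lambda\beta(k)+k\lambda\exp(-R-\lambda/4).$$
Take $R=2+\log k$ in general, and $R=2$ if $\lambda\ge k$. This proves the trace bounds.

Finally, cut the counts at $2^i(1+\lambda)$, $i\ge1$, and let $\Xi_1,\Xi_2,\dots$ correspond to the successive ranges. Then
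$$\|\Xi_i\|_F^2\le\|\Xi_i\|_{op}\operatorname{tr}\Xi_i\lesssim\lambda^2\beta(k)\,2^i\exp(-2^{i-1}).$$
By the Cauchy–Schwarz inequality, $\Xi\le\sum_i2^i\Xi_i$ in the positive semidefinite order. Summing the norms proves the Frobenius bound. ∎

**Proof of Theorem 2.** Fix a $C^\infty$ compactly supported density $f_0$ equal to $1/2$ on $[0,1]$. Fix a nonzero $C^\infty$ function $\omega$ supported in $(0,1)$, with $\int\omega=0$ and $|\omega|\le1$. For $\sigma\in\{-1,1\}^k$ put
$$f_{\delta,\sigma}(x)=f_0(x)+\frac\delta2\sum_{l=1}^k\sigma_l\,\omega(kx-l+1).$$
Let $a\le1/6$ be a small positive constant. For $L$ large, these densities belong to $\mathcal F$ whenever $0\le\delta\le3ak^{-s}$. They satisfy
$$\theta_p(f_{\delta,\sigma})=\theta_p(f_0)+\tfrac14\delta^2k^{2p}\int(\omega^{(p)})^2.$$
Suppose $k\le\lceil\kappa\rceil$, so that $k^2n^{-2/5}\to0$. By Lemma 1, the values of $\log h_{MISE}$ at amplitudes $\delta<\delta'$ are then separated, for all sign vectors, by at least
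$$c_1k^4(\delta'^2-\delta^2)-o(n^{-1/2}+\kappa^{4-2s}),\tag{A.8}$$
where $c_1>0$ is a constant.

We use three choices.

(a) $k=1$, $\delta=a$, $\delta'=a(1+n^{-1/2})$.

(b) $k=\lceil\kappa\rceil$, $\delta=0$, $\delta'=ak^{-s}$.

(c) If $N\le\kappa$: $k=N$, $\delta=ak^{-s}$, $\delta'=\delta+a(mb\log n)^{-1/2}$.

In (c), $N^{4s+2}\le n^2D(N)\le2n^2b$. Hence $N^{2s}\le2mb$ and $\delta'\le3ak^{-s}$, as required. In the three cases $k^4(\delta'^2-\delta^2)$ is at least a multiple of $a^2$ times $n^{-1/2}$, $\kappa^{4-2s}$ and $\rho_n(\log n)^{-1/2}$ respectively. Use the case for which this quantity is largest.

Let $\mathbb Q_\delta$ be the law of the reports, given the seed, when $\sigma$ is uniform. It suffices to show that, for small $a$ and every seed, $\mathbb Q_\delta$ and $\mathbb Q_{\delta'}$ are within total variation distance $1/2$. Any test between them then errs with probability at least $1/4$ under one of the two mixtures, and (A.8) gives the theorem.

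In (a), the Kullback–Leibler divergence $KL$ between the full samples is $O(a^2)$, which is enough.

For (b) and (c), consider a pair $(l,\xi)$ with $l$ uniform on $\{1,\dots,k\}$, $\xi=\pm1$ and $E(\xi\mid l)=\delta\sigma_l$. An observation from $f_{\delta,\sigma}$ can be generated from this pair without knowing $\delta$ or $\sigma$. With probability $1/2$, draw from $f_0$ conditioned to lie outside $[0,1]$. Otherwise draw from the density $k\{1+\xi\omega(kx-l+1)\}$ on $[(l-1)/k,l/k]$.

Add this randomization to the seed. Each $Y_i$ is then a function of $N$ pairs, whose joint law we denote by $P_{\delta,\sigma}$, or by $P_0$ if $\delta=0$. Put $W=\sum_{i\le N}\xi_ie_{l_i}$. Then
$$\frac{dP_{\delta,\sigma}}{dP_0}=\prod_{i=1}^N(1+\delta\sigma_{l_i}\xi_i)=1+\delta\langle\sigma,W\rangle+R_{\delta,\sigma}.\tag{A.9}$$
The products in the expansion are orthonormal under $P_0$. Let $\Xi_i$ be the matrix of Lemma 2 for $W$ and $Y_i$ under $P_0$.

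*Case (c).* Here $N\delta'\le1/2$, so the likelihood ratios (A.9) are at least $1/2$. Also
$$E_0(R_{\delta',\sigma}-R_{\delta,\sigma})^2=\sum_{i\ge2}\binom Ni(\delta'^i-\delta^i)^2\lesssim(\delta'-\delta)^2.$$
Given $\sigma$, the chi-square divergence between the two laws of $Y_i$ is therefore $O\{(\delta'-\delta)^2(\sigma^T\Xi_i\sigma+1)\}$. The reports are independent given $\sigma$, and $E\sigma^T\Xi_i\sigma=\operatorname{tr}\Xi_i\lesssim b\log n$ by Lemma 2. By convexity,
$$KL(\mathbb Q_{\delta'},\mathbb Q_\delta)\lesssim m(\delta'-\delta)^2b\log n=a^2.$$

*Case (b).* Write $\delta$ for $ak^{-s}$, and put $\tau=N\delta^2/k$ and $\eta=m\tau$. Since $k\ge\kappa$, (2.1) gives $\eta^2D(k)\le a^4$. Thus
$$\eta^2\beta(k)\le a^4,\qquad mk\tau^2\le a^4,\qquad\tau\le\eta\le a^2.\tag{A.10}$$

First suppose $N<k^2$. Since $k^5\le n$, we have $m\ge k^3$. So $N\delta^2=k\eta/m\le1$ and $m(N\delta^2)^{3/2}\le a^3$. Moreover $E_0R_{\delta,\sigma}^2\lesssim(N\delta^2)^2$.

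Take conditional expectations given $Y_i$ in (A.9). The likelihood ratios of $Y_i$ for two sign vectors $\sigma,\sigma'$ then have inner product
$$1+\delta^2\sigma^T\Xi_i\sigma'+O\{(N\delta^2)^{3/2}\}.$$
With $\Omega=\delta^2\sum_i\Xi_i$ and independent uniform $\sigma,\sigma'$, it follows that
$$1+\chi^2(\mathbb Q_\delta,\mathbb Q_0)\le\exp\{O(a^3)\}\,E\exp(\sigma^T\Omega\sigma').$$
Lemma 2 gives $\|\Omega\|_F\lesssim\eta\beta(k)^{1/2}\le a^2$. Since $\cosh x\le\exp(x^2/2)$, replacing first $\sigma'$ and then $\sigma$ by standard normal vectors can only increase the last expectation. For small $a$ it is thus at most
$$\det(\mathrm{Id}-\Omega^2)^{-1/2}\le\exp(\|\Omega\|_F^2).$$
Hence the chi-square divergence is $O(a^3)$.

Now suppose $N\ge k^2$. For a distribution $\pi$ of $\sigma$, let $P_\pi$ be the mixture of the $P_{\delta,\sigma}$, and let $\pi_0$ be the uniform distribution. We first show that
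$$KL(P_\pi,P_0)\le k\tau^2/2+3\tau KL(\pi,\pi_0).\tag{A.11}$$

The ratio $dP_{\pi_0}/dP_0$ is unchanged when all signs at a given position are reversed. So its logarithm has the same mean under every $P_{\delta,\sigma}$, and
$$KL(P_\pi,P_0)=KL(P_\pi,P_{\pi_0})+KL(P_{\pi_0},P_0).$$
Bounding $KL$ by $\log(1+\chi^2)$, the last term is at most
$$\log E(1+\delta^2\langle\sigma,\sigma'\rangle/k)^N\le k\tau^2/2.$$

For the other term, reveal the $N$ pairs one at a time. Let $\pi'$ and $\pi_0'$ be the posteriors at some stage under the priors $\pi$ and $\pi_0$, and let $\bar\sigma$ and $\bar\sigma_0$ be their means. The two predictive laws of the next pair have chi-square divergence at most $4\delta^2|\bar\sigma-\bar\sigma_0|^2/(3k)$. Because $\pi_0'$ is a product measure, Pinsker's inequality applied to each coordinate gives $|\bar\sigma-\bar\sigma_0|^2\le2KL(\pi',\pi_0')$. By the chain rule, $E_{P_\pi}KL(\pi',\pi_0')\le KL(\pi,\pi_0)$. Summing over the $N$ stages proves (A.11).

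Apply (A.11) to subsample $i$, with $\pi$ the posterior given $Y_1,\dots,Y_{i-1}$. Write $I$ for mutual information. The chain rule, data processing and the independence of the reports given $\sigma$ yield
$$KL(\mathbb Q_\delta,\mathbb Q_0)\le mk\tau^2/2+3\eta\sum_{i=1}^mI(\sigma;Y_i).\tag{A.12}$$

Let $\sigma^l$ be $\sigma$ with coordinate $l$ reversed, and put $\phi_l=dP_{\delta,\sigma^l}/dP_{\delta,\sigma}-1$. Independence of the coordinates of $\sigma$, convexity and $KL\le\chi^2$ give
$$I(\sigma;Y_i)\le\sum_lI(\sigma_l;Y_i\mid\sigma_{-l})\le2^{-k}\sum_\sigma\sum_lE_{\delta,\sigma}\{E_{\delta,\sigma}(\phi_l\mid Y_i)^2\}.$$
Here $\phi_l=\prod_{j\le N}(1+z_{jl})-1$, where
$$z_{jl}=-1\{l_j=l\}\,\frac{2\delta\sigma_l\xi_j}{1+\delta\sigma_l\xi_j}.$$
Under $P_{\delta,\sigma}$ these variables are centered given $l_j$, and are bounded by $4\delta$. Hence $\phi_l-\sum_jz_{jl}$ has second moment at most $\exp(16\tau)-1-16\tau\lesssim\tau^2$.

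Lemma 2 applies to the vector with coordinates $\sum_jz_{jl}/(4\delta)$, without the logarithm since $N\ge k^2$. Therefore $I(\sigma;Y_i)\lesssim\tau\beta(k)+k\tau^2$. By (A.10) and (A.12), $KL(\mathbb Q_\delta,\mathbb Q_0)\lesssim a^4$. Taking $a$ small completes the lower bound.

It remains to check the last assertion of the theorem. For $s\ge9/2$ we have $\rho_n\le n^{-1/2}$. Otherwise assume $N\le\kappa$, so that $D(\kappa)=\beta(\kappa)$.

If $s\le17/4$, then $b\ge\beta(N)/2$ and (A.5) give
$$\rho_n\lesssim N^{17/4-s}\kappa^{1/4}\{n\beta(\kappa)^{1/2}\}^{-1/2}\le\kappa^{4-2s}.$$
If $b$ is bounded, then $\kappa^{2s+1}\asymp n$, and $\rho_n\le\kappa^{9/2-s}n^{-1/2}\asymp\kappa^{4-2s}$. ∎
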